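\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\ic}{\mathfrak C}
\newcommand{\caE}{\mathcal E}
\newcommand{\caF}{\mathcal F}
\newcommand{\La}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A short proof of the Poincar\'e inequality for Ising fields
with subcritical disagreement percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nearest-neighbor Ising ferromagnet and antiferromagnet on
$\Zd$, $d\geq2$. Chazottes, Redig and V\"ollering proved the Poincar\'e
inequality at zero field when an associated percolation cluster has a
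suitable exponential moment. We prove it under the same hypothesis, with
constant $1$, by a recursion for the largest martingale increment at a
site. The proof takes place directly in infinite volume and uses no
coupling, dynamics or uniqueness theorem. It also gives their theorem for
non-zero field. Applied to boxes, together with two classical percolation
estimates, it gives the Poincar\'e inequality whenever the associated
percolation is subcritical.
\end{abstract}

\section{Introduction}

For independent spins, the variance of a function is at most a constant
times the sum of its mean squared discrete derivatives. This is the
Efron--Stein inequality \cite{es}. Its usual proof reveals the spins one at
a time and bounds each martingale increment by one derivative. For a Gibbs
measure the same estimate is called the Poincar\'e inequality, and it
amounts to a spectral gap for the Glauber dynamics. The difficulty is that
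revealing one spin now changes the law of all the others.

Chazottes, Redig and V\"ollering \cite{crv} control this change with the
disagreement coupling of van den Berg and Maes \cite{bm}. They dominate the
disagreements by a percolation cluster independent of one marginal,
telescope the function along the cluster, and change measure to undo the
spin flips. Their main result \cite[Theorem 4.1]{crv} is the Poincar\'e
inequality for the Ising model at zero field, under an exponential moment
condition on the cluster. They treat non-zero field under a second
condition, and obtain a weak Poincar\'e inequality for all subcritical
parameters.

At zero field their condition implies that of Dobrushin \cite{dob}, so
other proofs are available, and these reach lower temperatures. Wu
\cite{wu} shows that the Glauber semigroup contracts a Lipschitz seminorm
and deduces the gap by spectral theory. Bauerschmidt and Bodineau \cite{bb}
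combine a Gaussian decomposition with the Bakry--\'Emery criterion. The
Bochner method expands the square of the generator \cite{bcdp}; see
\cite{gjm} and especially \cite[Lemmas 5 and 6]{gz} for short recent
versions. These are finite-volume arguments. The inequality for all
square-integrable functions on the infinite lattice also asserts that the
tail $\si$-field is trivial, and this has to be supplied separately,
usually by a uniqueness theorem.

In this paper we show that one change in the martingale proof of the
Efron--Stein inequality is enough. We do not fix an order of the sites.
Instead we let $a_x$ be the largest mean squared increment of $f$ caused by
revealing the spin at $x$, \emph{over all finite sets of previously
revealed sites}. One application of the Cauchy--Schwarz inequality bounds
an increment at $x$ by the derivative at $x$ and by increments at the
neighbors of $x$. The latter belong to a different order of revelation, but
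the supremum makes this harmless. Under the zero-field hypothesis of
\cite{crv} the result is
\[
a_x\leq \frac12\,\E\big[(\nabla_xf)^2\big]+\frac1{4d}\sum_{y\sim x}a_y ,
\]
and summing over $x$ proves the theorem. There is no coupling or change of
measure, no generator or spectral argument, and no passage through
finite-volume Gibbs measures. Only orthogonal projections are used, and
tail triviality is a consequence.

Several ingredients have precedents. Splitting a martingale increment into
a local term and a small error to be absorbed goes back to Lu and Yau
\cite{ly}. The closest argument we know is that of Martinelli, Sinclair and
Weitz \cite{msw}, who do this on trees, with the filtration given by the
tree, under a variance mixing condition similar to \eqref{shrink} below.
Peyre \cite{peyre} derives spectral gaps from maximal correlations under
arbitrary conditioning, and \eqref{shrink} is a bound on such a
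correlation. Our last step is an iteration in the style of \cite{dob}. What
we have not seen elsewhere is the closed recursion for the suprema $a_x$.

Sections \ref{setting} and \ref{ineq} contain the notation and the
hypotheses. Section \ref{zero} proves the main theorem, and section
\ref{field} the theorem of \cite{crv} for non-zero field. In section
\ref{sub}, which the earlier proofs do not use, we replace sites by boxes
and obtain the Poincar\'e inequality for all subcritical parameters, as
anticipated in \cite{crv}. This last conclusion can also be reached by
combining \cite{bm} with the theory of Stroock and Zegarli\'nski \cite{sz},
so there too the contribution is the short proof.

\section{Setting}\label{setting}

\subsection{Configurations and functions}

Let $d\geq2$ and $\Omega=\{-1,+1\}^{\Zd}$, and write $X_x(\si)=\si_x$. We
write $x\sim y$ for nearest neighbors, $\partial V$ for the set of sites
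outside $V$ with a neighbor in $V$, and $\La_n=\{-n,\dots,n\}^d$. In this
notation a singleton $\{x\}$ is abbreviated to $x$. If $\si^x$ is $\si$
with the spin at $x$ reversed, then
\[
\nabla_xf(\si)=f(\si^x)-f(\si).
\]

\subsection{Markov random fields}

Fix $\beta\geq0$, $h\geq0$ and $J=\pm1$. Throughout, $\Pr$ is any Gibbs
measure of the Ising model with these parameters. Its one-site conditional
laws are given by
\begin{equation}\label{ising}
m_x:=\E\big(X_x\mid X_y,\ y\neq x\big)
=\tanh\Big(\beta h+\beta J\sum_{y\sim x}X_y\Big).
\end{equation}
The norm and inner product of $L^2(\Pr)$ are $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$.

Let $\caF_S$ be generated by the spins in $S$. For finite sets $S$ and $V$
we use the orthogonal projections
\[
E_Sf=\E(f\mid\caF_S),\qquad Q_Vf=\E(f\mid\caF_{\Zd\setminus V}).
\]
Thus $E_S$ reveals the spins in $S$, while $Q_V$ averages over those in
$V$. For $Q_V$ we always take the version given by the Gibbs kernel. A
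variable with two values at distance $\ell$ has variance at most
$\ell^2/4$, so
\begin{equation}\label{onesite}
\|f-Q_xf\|\leq\tfrac12\|\nabla_xf\|.
\end{equation}

\subsection{The percolation conditions}

As in \cite{crv}, put
\[
p=e^{-2\beta h}\big(e^{4\beta d}-e^{-4\beta d}\big),\qquad
c=2\beta h+4\beta d,\qquad c'=4\beta d .
\]
Let $\Pr_p$ be independent site percolation on $\Zd$ with density $p$, let
$p_c$ be its critical value, and let $\ic$ be the open cluster of the
origin. The hypotheses of Theorems 4.1 and 5.1 of \cite{crv} are,
respectively, $h=0$ together with
\begin{equation}\label{H1}
\E_p\big(|\ic|e^{c|\ic|}\big)<\infty,
\end{equation}
and
\begin{equation}\label{H2}
\sum_n n(2d-1)^ne^{c'n}\,\Pr_p(|\ic|\geq n)^{1/2}<\infty .
\end{equation}
Both are understood to include $p<1$.

\subsection{A necessary condition on $\beta$}

We need \eqref{H1} only through the following consequence.

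\begin{lemma}\label{small}
If $h=0$ and \eqref{H1} holds, then $m_x^2\leq 1/(8d)$ for all $x$.
\end{lemma}

\begin{proof}
We may assume $\beta>0$. Starting at the origin, move from $z$ to the first
open site among $z+e_1,\dots,z+e_d$ for as long as there is one. Each step
inspects new sites, so
\[
\Pr_p(|\ic|>n)\geq p\,\big(1-(1-p)^d\big)^n .
\]
Hence \eqref{H1} forces $e^c(1-(1-p)^d)\leq1$. Since $p=2\sinh c\geq2c$, we
have $(1-p)^d\leq e^{-2dc}\leq 1/(1+2dc)$. Therefore
$(1+c)\,2dc\leq1+2dc$, that is, $2dc^2\leq1$. Finally
$|m_x|\leq2d\beta=c/2$ by \eqref{ising}.
\end{proof}

\section{The Poincar\'e inequality and its weak form}\label{ineq}

\begin{definition}
The measure $\Pr$ satisfies the Poincar\'e inequality with constant $C_P$
if, for every $f\in L^2(\Pr)$,
\[
\Var(f)\leq C_P\,\caE(f,f),\qquad\text{where}\quad
\caE(f,f)=\sum_{x\in\Zd}\|\nabla_xf\|^2 .
\]
\end{definition}

For a reversible Glauber semigroup $S_t$ with bounded local flip rates at
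least $\delta>0$, the standard consequence is
$\Var(S_tf)\leq e^{-\delta t/C_P}\Var(f)$.

The weak inequality of \cite[Theorem 6.1]{crv} states that, for some
$C,\kappa>0$, all bounded $f$ and all $r>0$,
\[
\Var(f)\leq Cr^{-\kappa}\caE(f,f)+r\|f\|_\infty^2 .
\]
It is trivial for $r\geq1$. So the Poincar\'e inequality implies it, with
$C=C_P$ and any $\kappa>0$.

\section{Poincar\'e inequality at zero field}\label{zero}

Here is the main theorem of \cite{crv}, with an explicit constant.

\begin{theorem}\label{main}
If $h=0$ and \eqref{H1} holds, then $\Var(f)\leq\caE(f,f)$ for every
$f\in L^2(\Pr)$.
\end{theorem}

\begin{proof}
Put $\eps=1/(8d)$, so that $m_x^2\leq\eps$ by Lemma \ref{small}.

\medskip\noindent
\textbf{Step 1} (Largest increments). Define
\[
a_x=\sup_{S\text{ finite},\ x\notin S}\|E_{S\cup x}f-E_Sf\|^2\ \leq\ \|f\|^2 .
\]
Let $S$ and $A$ be finite, and add the sites of $A\setminus S$ to $S$ one
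at a time. The resulting increments are orthogonal, so
\begin{equation}\label{pyth}
\|E_{S\cup A}f-E_Sf\|^2\leq\sum_{y\in A}a_y .
\end{equation}
Taking $S=\emptyset$ and $A\uparrow\Zd$ gives $\Var(f)\leq\sum_xa_x$.

\medskip\noindent
\textbf{Step 2} (Averaging shrinks an increment). Fix a finite $S$ and
$x\notin S$. Put $\Delta=E_{S\cup x}f-E_Sf$ and $b=E_SX_x=E_Sm_x$. Since
$X_x$ takes two values and $E_S\Delta=0$, there is an $\caF_S$-measurable
$v$ with
\[
\Delta=v\,(X_x-b),\qquad\text{and hence}\qquad Q_x\Delta=v\,(m_x-b).
\]
Now $E_S[(m_x-b)^2]\leq\eps-b^2\leq\eps(1-b^2)=\eps E_S[(X_x-b)^2]$.
Multiplying by $v^2$ and integrating,
\begin{equation}\label{shrink}
\|Q_x\Delta\|^2\leq\eps\|\Delta\|^2 .
\end{equation}

\medskip\noindent
\textbf{Step 3} (Recursion). The function $Q_x\Delta=v(m_x-b)$ depends only
on the spins in $S\cup\partial x$, and $E_SQ_x\Delta=0$. It is therefore
fixed by the orthogonal projection $E_{S\cup\partial x}-E_S$. Hence
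\begin{align}
\|\Delta\|^2=\langle f,\Delta\rangle
&=\langle f-Q_xf,\Delta\rangle+\langle f,Q_x\Delta\rangle\nonumber\\
&=\langle f-Q_xf,\Delta\rangle
+\langle E_{S\cup\partial x}f-E_Sf,\,Q_x\Delta\rangle .\label{split}
\end{align}
By Cauchy--Schwarz, \eqref{onesite}, \eqref{pyth} and \eqref{shrink},
\[
\|\Delta\|\leq\tfrac12\|\nabla_xf\|+\Big(\eps\sum_{y\sim x}a_y\Big)^{1/2}.
\]
Squaring and taking the supremum over $S$ gives
\begin{equation}\label{rec}
a_x\leq\tfrac12\|\nabla_xf\|^2+2\eps\sum_{y\sim x}a_y .
\end{equation}

\medskip\noindent
\textbf{Step 4} (Summation). Let $s_n=\sum_{x\in\La_n}a_x$ and
$\theta=4d\eps<1$. By \eqref{rec},
$s_n\leq\frac12\caE(f,f)+\theta s_{n+1}$. Iterate this $k$ times. The
remainder $\theta^ks_{n+k}\leq\theta^k|\La_{n+k}|\,\|f\|^2$ tends to $0$ as
$k\to\infty$, so
\begin{equation}\label{final}
\Var(f)\leq\sup_ns_n\leq\frac{\caE(f,f)}{2(1-\theta)} .
\end{equation}
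Since $\theta=1/2$, the theorem follows.
\end{proof}

\section{Non-zero field}\label{field}

The assumptions of Theorem \ref{main} served only to obtain \eqref{shrink}
with $4d\eps<1$. In a strong field $m_x$ is not small, but its oscillation
is. Put
\[
p_*=\tfrac12\big(\max m_x-\min m_x\big).
\]
Then $p_*\leq p$. Indeed, $(1-m_x)/2=u/(1+u)$ is a $1$-Lipschitz function
of $u=\exp(-2\beta h-2\beta J\sum_{y\sim x}X_y)$, and $u$ lies in an
interval of length $p$.

\begin{theorem}\label{thmfield}
If $h\geq0$ and \eqref{H2} holds, then $\Var(f)\leq\frac92\caE(f,f)$ for
every $f\in L^2(\Pr)$.
\end{theorem}

The next lemma replaces Step 2. It is a case of the classical bound of the
squared maximal correlation by Dobrushin's contraction coefficient; see
\cite{rag}, and \cite[Section 2.5]{gz} for a similar use. We state it for a
general set $V$ in view of section \ref{sub}.

\begin{lemma}\label{osc}
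Let $S,V$ be disjoint finite sets, let $x\in V$, and put $m=Q_VX_x$.
Suppose that $|m(\si)-m(\eta)|\leq2\eps$ whenever $\si$ and $\eta$ agree on
$S$. Then, for $f\in L^2(\Pr)$, the increment $\Delta=E_{S\cup x}f-E_Sf$
satisfies $\|Q_V\Delta\|^2\leq\eps\|\Delta\|^2$.
\end{lemma}

\begin{proof}
As in Step 2, $\Delta=v(X_x-b)$ and $Q_V\Delta=v(m-b)$, where
$b=E_SX_x=E_Sm$. In the same way $E_{S\cup x}m-b=w(X_x-b)$ for some
$\caF_S$-measurable $w$. Here $2w$ is the difference of two averages of $m$
over configurations with the same restriction to $S$, so $|w|\leq\eps$.
Thus $E_{S\cup x}Q_V\Delta=w\Delta$, and
\[
\|Q_V\Delta\|^2=\langle\Delta,Q_V\Delta\rangle
=\langle\Delta,w\Delta\rangle\leq\eps\|\Delta\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmfield}]
Lemma \ref{osc} with $V=\{x\}$ gives \eqref{shrink} with $\eps=p$. Since
$\Pr_p(|\ic|\geq n)\geq p^n$, condition \eqref{H2} forces $(2d-1)^2p<1$.
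Hence $\theta=4dp<4d/(2d-1)^2\leq8/9$. Steps 1, 3 and 4 apply unchanged,
and \eqref{final} gives the constant $9/2$.
\end{proof}

\section{The whole subcritical regime}\label{sub}

Averaging over a box instead of a site removes the moment conditions. By
section \ref{ineq}, the following result contains the weak Poincar\'e
inequality of \cite{crv}.

\begin{theorem}\label{thmsub}
If $p_*<p_c$, and in particular if $p<p_c$, then $\Pr$ satisfies the
Poincar\'e inequality with a finite constant depending only on $d$, $\beta$
and $h$.
\end{theorem}

We use two known facts about percolation. The first is the theorem of
Menshikov \cite{men} and Aizenman and Barsky \cite{ab}: if $p_*<p_c$, then
the $\Pr_{p_*}$-probability $\eps_R$ of an open path from the origin to a
site of sup-norm $R$ decays exponentially in $R$. The second is the
estimate of van den Berg and Maes \cite{bm}. We recall their argument, in
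the form of an induction.

\begin{lemma}\label{vdbm}
Let $V$ be finite, $x\in V$ and $D\subset\Zd\setminus V$. Let $\pi(V,D)$ be
the $\Pr_{p_*}$-probability that a path of open sites in $V$ joins $x$ to a
site adjacent to $D$. If $\si$ and $\eta$ agree outside $V\cup D$, then
\[
\tfrac12\big|Q_VX_x(\si)-Q_VX_x(\eta)\big|\leq\pi(V,D).
\]
\end{lemma}

\begin{proof}
We use induction on $|V|$. If no site of $V$ is adjacent to $D$, the left
side vanishes by the Markov property. Otherwise let $z\in V$ be adjacent to
$D$. The laws of $X_z$ under the two boundary conditions are mixtures of
one-site conditional laws, so their total variation distance $q$ is at most
$p_*$. If $z=x$ we are done, because then $\pi(V,D)=p_*$. If $z\neq x$,
couple the two spins at $z$ so that they differ with probability $q$, and
condition on their values. By induction, the left side is at most
\[
(1-q)\,\pi(V\setminus z,D)+q\,\pi(V\setminus z,D\cup z).
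\]
This expression is nondecreasing in $q$. At $q=p_*$ it equals $\pi(V,D)$,
as one sees by conditioning on whether $z$ is open.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsub}]
Choose $R\geq1$ with $\eps_R|\partial\La_R|\leq1/4$, and put $N=|\La_R|$
and $B_x=x+\La_R$. Keep the notation $a_x$, $S$, $\Delta$, $s_n$ of section
\ref{zero}, and let $V=B_x\setminus S$.

Lemma \ref{vdbm} with $D=\Zd\setminus B_x$ shows that Lemma \ref{osc}
applies with $\eps=\eps_R$. By the Markov property, $Q_V\Delta$ depends
only on the spins in $S\cup\partial B_x$. Also $E_SQ_V\Delta=E_S\Delta=0$.
So \eqref{split} holds with $Q_V$ and $\partial B_x$ in place of $Q_x$ and
$\partial x$, and it yields
\[
\|\Delta\|^2\leq2\|f-Q_Vf\|^2+2\eps_R\sum_{y\in\partial B_x}a_y .
\]

A crude bound on the first term suffices. Fix the spins outside $V$. Each
configuration in $V$ has conditional probability at least $\rho^N$, where
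$\rho=\frac12(1-\max|m_x|)>0$. Any two such configurations are linked by
flipping each site at most once. With maxima taken over these
configurations, the conditional variance of $f$ is therefore at most
\[
\Big(\sum_{y\in V}\max|\nabla_yf|\Big)^2
\leq N\rho^{-N}\sum_{y\in V}Q_V\big[(\nabla_yf)^2\big].
\]
Integrating, and then taking the supremum over $S$, we obtain
\[
a_x\leq2N\rho^{-N}\sum_{y\in B_x}\|\nabla_yf\|^2
+2\eps_R\sum_{y\in\partial B_x}a_y .
\]
Hence $s_n\leq2N^2\rho^{-N}\caE(f,f)+\frac12s_{n+R+1}$. Iterating as in
Step 4 gives $\Var(f)\leq4N^2\rho^{-N}\caE(f,f)$.
\end{proof}

\end{document}
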